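# THE COMPLEXITY OF FORECAST TESTING WHEN NATURE IS SIMPLE

Claude

*Autonomous unpublished manuscript*

A forecaster knows that the weather is i.i.d., or seasonal, or a Markov chain of given order, and knows its parameters almost as well as $n$ observations could reveal them. Can he pass a test that the truth would pass? We show that this can be PSPACE-hard. Take any such model with $d$ probabilities in $[1/4,3/4]$ as parameters, and let $n$ exceed a fixed polynomial in $d$. We construct a polynomial-time test that passes the truth for every process. A forecaster who passes it with constant probability throughout any one ball of parameters of radius $\mathrm{poly}(d)/\sqrt n$ can decide quantified Boolean formulas of length $d^{\Omega(1)}$. We also consider random samples from a finite network, with tests that need pass the truth only for such data. There we obtain a sequence of finite-horizon tests that can be passed ignorantly, but not by any algorithm.

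KEYWORDS: Forecast testing, parametric models, interactive proofs, bounded rationality.

## 1. INTRODUCTION

IMAGINE A TOWN where it rains independently from day to day, with a probability that depends only on the date. An expert on its weather needs nothing but a table of these probabilities, and a newcomer can estimate the table by counting. It is hard to see how computing power could matter in telling the two apart.

Without limits on computation they cannot be told apart. Foster and Vohra (1998) showed that a forecaster who knows nothing can be calibrated. Sandroni (2003) extended this to every finite-horizon test that is unlikely to fail the true probabilities. Fortnow and Vohra (2009) showed that such manipulation can be expensive: there is an efficient test whose manipulation is PSPACE-hard. Their nature, however, spells out an interactive proof in wet and dry days, and a forecaster might reasonably dismiss that possibility. They closed by asking what happens when nature comes from a smaller and simpler class. They noted that this has two effects. The forecaster has fewer distributions to guard against, and the tester may have fewer truths to protect.

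Later work has mostly used the second effect to make manipulation impossible; see Al-Najjar, Sandroni, Smorodinsky, and Weinstein (2010), Sandroni and Shmaya (2013), and Pomatto (2021). On the first effect, Chung, Lui, and Pass (2013) showed that efficient ignorant forecasters can pass efficient tests when nature is a polynomial-time algorithm. Their theorem does not reach natures that are efficient only once many unknown parameters are supplied.

Other lower bounds concern different settings. Hu and Shmaya (2013) defeated all computable forecasters by using an unbounded horizon. Dwork, Kim, Reingold, Rothblum, and Yona (2021) obtained hardness for tests that can query the predictor. Prediction is hard for hidden Markov models under average-case assumptions (Sharan, Kakade, Liang, and Valiant (2018), Han, Jiang, and Wu (2024)). Blanc, Koch, Strassle, and Tan (2025) derived tradeoffs between time and sample size from worst-case assumptions, using specially built concept classes. In our first result the model is standard, no state is hidden, and estimation is easy.

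### 1.1. *Simple Natures*

We study models in which the past determines one of $d$ states, and rain has probability $\theta_i\in[1/4,3/4]$ in state $i$. We assume that every state is reached from every other in expected time at most $h$. Seasonal models, Markov chains, and i.i.d. draws from a finite set all have this form, with $h$ polynomial in $d$.

Our main result, Theorem 3, gives for each such model and each horizon $n\ge h^{64}$ a deterministic polynomial-time test with the following properties.

- It uses only realized forecasts and outcomes, and it passes the truth for every process, inside or outside the model.
- A forecaster who passes it with probability $\varepsilon$ on *some* ball of parameters of radius $h^{11}/\sqrt n$ can be used to decide all quantified Boolean formulas of length $d^{\Omega(1)}$.

So unless PSPACE has polynomial-size circuits, every efficient forecaster, at infinitely many model sizes, fails close to *every* parameter value. This is a finite-sample counterpart of the topologically large failure sets of Dekel and Feinberg (2006) and Olszewski and Sandroni (2009). Three features of the result are unavoidable: $d$ must grow, the radius cannot be of smaller order than $n^{-1/2}$, and "close to every parameter" cannot become "at most parameters."

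The obstacle in the proof is that the messages of an interactive proof must arrive in order, whereas a parameter is fixed in advance and its coordinates are all learned at once. Its digits are learned in order, but $n$ observations reveal only $O(\log n)$ of them. We therefore put each message under a statistical time lock. The key is a long string of tiny biases, whose entropy falls at a predictable rate as data accumulate. A hash of the key, written in coarser digits, keeps the message secret until one chosen date and nearly determines it shortly afterwards. The test reads all the keys at the end. An arbitrary process need not respect the locks, so the test uses the forecaster's own losses as evidence that they held.

Using forecasts to certify that a challenge was unpredictable is the idea of Fortnow and Vohra. The locks adapt the random binning of Slepian and Wolf (1973) and Wyner (1975).

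Our second result, Theorem 4, concerns the other effect. Suppose that the data are neighborhoods of individuals sampled from a finite network, and that the test need pass the truth only for such data. Sandroni's theorem still holds, but we give tests for which no algorithm implements it. No complexity assumption is needed. The proof is a short reduction from the undecidability theorem that refuted the Aldous–Lyons conjecture.

Section 2 contains definitions, and Section 3 records what efficient forecasters can do. Section 4 shows how to pose a question through a parameter. Section 5 adds the locks and proves the main theorem. Section 6 treats networks.

## 2. DEFINITIONS

In each of $n$ periods a forecaster announces a distribution on a finite set of outcomes, and then an outcome is observed. Until Section 6 the outcomes are 0 and 1. The forecaster may use the past and private coins. A *test* maps the realized forecasts and outcomes to PASS or FAIL.

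Fix a rational $\varepsilon\in(0,1/2)$, and let $\mathcal P$ be a set of distributions on outcome sequences. A test is *good on* $\mathcal P$ if, for every $P\in\mathcal P$, announcing the conditional probabilities of $P$ passes with $P$-probability at least $1-\varepsilon$. It is *good* if it is good on the set of all distributions.

A *model* consists of states $1,\dots,d$, an initial state, and a rule giving the next state from the current state and outcome. Under the distribution $P_\theta$, the outcome in state $i$ is 1 with probability $\theta_i$. Parameters lie in $\Theta=[1/4,3/4]^d$, with the maximum norm. The model is *$h$-recurrent*, for an integer $h$, if under every $P_\theta$ all expected hitting and return times are at most $h$. Stationary probabilities are then at least $1/h$, so $h\ge d$. There are three standard families.

- *Seasonal models.* The states are visited in rotation, and $h=d$.
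- *Markov chains of order $k$.* The state is the last $k$ outcomes, so $d=2^k$, and we may take $h=k4^k$.
- *I.i.d. draws from $\{0,1\}^k$, reported bit by bit.* The state is the part of the current draw seen so far, so $d=2^k-1$, and we may take $h=k4^k$.

Logarithms and entropies are in base 2, and distance between distributions is total variation. The relative entropy, in nats, between coins with biases $p,p'\in[1/4,3/4]$ lies between $2(p-p')^2$ and $6(p-p')^2$.

THEOREM 1 (Sandroni): *If a test is good on a convex set $\mathcal P$, then some randomized forecaster passes it with probability at least $1-\varepsilon$ under every $P\in\mathcal P$.*

PROOF: Identify a deterministic forecaster with the set of sequences on which he passes. There are finitely many such sets, and each $P$ in the closure of $\mathcal P$ gives one of them probability at least $1-\varepsilon$. Apply the minimax theorem. *Q.E.D.*

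## 3. WHAT AN EFFICIENT FORECASTER CAN DO

The following standard arguments limit any hardness result. Part (iii) is in the spirit of Chung, Lui, and Pass (2013).

THEOREM 2: *Fix a model and a good polynomial-time test.*

(i) *Announcing $P_{\theta^\circ}$ passes with probability at least $1-\varepsilon-2r\sqrt n$ under every $\theta\in\Theta$ within $r$ of $\theta^\circ\in\Theta$.*

(ii) *A polynomial-time forecaster passes with probability at least $1-\sqrt\varepsilon$ on all but a fraction $\sqrt\varepsilon$ of $\Theta$.*

(iii) *For each fixed $\eta>0$, a forecaster running in time $n^{O(d)}$ passes with probability at least $1-\varepsilon-\eta$ on all of $\Theta$.*

PROOF: Part (i) follows from Pinsker's inequality, since the relative entropy is at most $6nr^2$. For (ii), announce the Bayesian forecasts for the uniform prior on $\Theta$ and apply Markov's inequality. These forecasts are ratios of integrals of univariate polynomials.

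For (iii), let the *type* of a sequence record how often each outcome occurs in each state. There are at most $(n+1)^{2d}$ types, and every $P_\theta$ is a mixture of uniform distributions on types. Dynamic programming samples any such mixture, and computes its forecasts, in time $n^{O(d)}$.

Run the multiplicative weights algorithm of Freund and Schapire (1999) on the types. In each round, respond with the true forecasts of the current mixture, which pass with probability at least $1-\varepsilon$ against it. Estimate by sampling their chance of passing against each type. After $O(\eta^{-2}d\log n)$ rounds, the response from a random round passes against every type with probability at least $1-\varepsilon-\eta$. *Q.E.D.*

## 4. PARAMETERS THAT ASK QUESTIONS

Fix an $h$-recurrent model and $n\ge h^{64}$. In this section and the next we assume that $d$ exceeds a constant depending on $\varepsilon$. Let $M$ be the largest multiple of 4 with $2h^{21}M^2\le n$. For $a=0,1,2,3$, put
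$$\delta_a=\frac1{Mh^{3a}},\qquad t_a=\frac{h^3}{\delta_a^2}.$$
Then
$$2t_3\le n,\qquad 3\delta_0\le h^{11}/\sqrt n,\qquad t_0\ge n/(8h^{18}).\tag{1}$$

A *baseline* is a vector $\pi\in(1/4,3/4)^d$ of multiples of $\delta_0$. Let $\mu$ be the stationary distribution of the states under $P_\pi$. Put $\kappa_i=\lceil\mu_i^{-1/2}\rceil$, so that $1\le\mu_i\kappa_i^2\le4$.

Fix three disjoint sets of states, called groups 1, 2, and 3. A *coded parameter* has
$$\theta_i=\pi_i\pm\kappa_i\delta_a\quad\text{for $i$ in group $a$},$$
and $\theta_i=\pi_i$ for all other states. It lies in $\Theta$, within $\delta_0/4$ of $\pi$. We treat its signs as bits.

### 4.1. *Reading the Parameter*

Entry $u$ of *tape* $i$ is the outcome at the $u$th visit to state $i$. Under $P_\theta$ we may regard the tapes as independent i.i.d. sequences drawn in advance. Given $\pi$, we say that this entry is *due* at time $u/\mu_i$.

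Let $N_i(t)$ count the visits to $i$ in the first $t$ periods. A history is *legible* if two conditions hold.

- Each state is visited at least $hM^2$ times by period $t_0$, and rounding the mean of the first $hM^2$ entries of each tape to the nearest multiple of $\delta_0$ gives a baseline $\pi$.
- For this baseline, $|N_i(t)/\mu_i-t|\le t_0/2$ for all $i$ and all $t\le n$.

We will repeatedly use the following consequence.

($*$) *By period $t$ of a legible history, every entry due by $t-t_0/2$ has been used, and no entry due after $t+t_0/2$ has been used.*

A *window* consists of the entries of a given set of tapes that are due in a given interval. Let $E_a$ be the window of group $a$ with interval $(2t_{a-1},t_a]$. On a legible history, read the sign of a state $i$ in group $a$ by comparing the mean of its entries in $E_a$ with $\pi_i$. This yields a coded parameter $\hat\theta$.

Call a fixed set of entries *faint* if, for each $a$, it contains at most $4\mu_it_{a-1}$ entries of each tape $i$ in group $a$.

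LEMMA 1: *Let nature be $P_\theta$, with $\theta$ coded.*

(i) *With probability $1-O(1/h)$, the history is legible, its baseline is $\pi$, and $\hat\theta=\theta$.*

(ii) *Redrawing a faint set of entries with the baseline probabilities changes the law of the tapes by $O(1/h)$.*

PROOF: Fix $i$. Let $f(v)\in[0,h]$ be the expected time to reach $i$ from $v$ under $P_\pi$, with $f(i)=0$. Under $P_\pi$, the expected one-step change in $f$ from state $v$ is $\mathbf 1[v=i]/\mu_i-1$. Under $P_\theta$ it differs from this by at most $h\delta_0$. Summing over periods, $N_i(t)/\mu_i-t$ is within $h+nh\delta_0$ of a martingale with increments bounded by $h$.

By Kolmogorov's inequality, this martingale stays within $h^2\sqrt n$ of zero except with probability $h^{-2}$. By (1), the total deviation is then $O(h^{12}\sqrt n)$, which is below $t_0/2$. A union bound covers all states. In particular, $N_i(t_0)\ge t_0/(2h)\ge hM^2$. By Hoeffding's inequality, each baseline coordinate is misread with probability at most $2e^{-h/8}$, and each sign with probability at most $e^{-h^3}$. This proves (i).

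In (ii), each tape contributes relative entropy at most $24\mu_it_{a-1}\kappa_i^2\delta_a^2\le96/h^3$. Sum over at most $h$ tapes and apply Pinsker's inequality. *Q.E.D.*

### 4.2. *Measuring Surprise*

In each period, round the forecast probability of each outcome up to a positive multiple of $1/(4n)$. The two rounded values sum to at most $1+1/(2n)$.

Let $E$ be a window and $X$ the values of its entries. Let $Q(E)$ be the product of the rounded probabilities that the forecaster gave to those entries. For an assignment $c$ of signs to the tapes of $E$, let $P_c(X)$ be the probability of $X$ under the corresponding coded parameter. Define
$$\Lambda_c(E)=P_c(X)/Q(E).$$
A large value means that knowing $c$ would have improved the forecasts.

LEMMA 2: *Let the forecasts be the true ones for an arbitrary distribution. Suppose that the first $t$ periods determine a baseline, a window $E$ none of whose entries has been used, and a set $\mathcal C$ of sign assignments. Conditional on these periods, the probability that $E$ is completed and $\Lambda_c(E)\ge K$ for some $c\in\mathcal C$ is at most $|\mathcal C|/K$.*

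PROOF: The past determines which entry the next period will use. Since forecasts are rounded up, the partial products of $\Lambda_c(E)$ form a nonnegative supermartingale starting at 1. Use Markov's inequality and a union bound. *Q.E.D.*

The *context* of a window consists of all entries outside it, on all tapes, that are due no later than $t_0$ after its interval ends. All our windows end by $t_3$.

LEMMA 3: *Fix a baseline $\pi$, a window $E$, and the forecaster's coins. For each value $Z$ of the context there is a distribution $R(\cdot\mid Z)$ such that, on legible histories with baseline $\pi$,*
$$\Lambda_c(E)<K\quad\text{implies}\quad P_c(X)<2K\,R(X\mid Z).$$
*It can be sampled in polynomial time with access to the forecaster.*

PROOF: Run the model with the forecaster. When an entry of the context is needed, take it from $Z$. When an entry of $E$ is needed, draw it in proportion to the rounded forecasts. Stop after $n$ periods or when any other entry is needed, and fill the rest of $E$ with zeros. This defines $R$.

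By ($*$), a legible history completes $E$ before using anything outside $E$ and its context. The run reproduces its values $X$ with probability at least $Q(E)(1+1/(2n))^{-n}\ge Q(E)/2$. *Q.E.D.*

We pair this lemma with a counting bound. Consider any experiment with a random $c$ and a variable $Z^+$ that determines $Z$, in which $X$ has law $P_c$ given $(c,Z^+)$. If $\mathcal L(Z^+,X)$ is a set of at most $D$ assignments, then
$$\Pr\Big[\Pr(c\mid Z^+)\le\alpha,\ \ c\in\mathcal L(Z^+,X),\ \ P_c(X)<2K\,R(X\mid Z)\Big]\le2\alpha DK.\tag{2}$$
Indeed, given $Z^+$, each qualifying pair $(c,X)$ has probability at most $2\alpha K\,R(X\mid Z)$, and each $X$ occurs in at most $D$ pairs.

LEMMA 4: *Let $\theta$ be a random coded parameter with a fixed baseline $\pi$ and fixed signs $y$ in group 1. Suppose that with probability at least $\varepsilon/2$, the event in Lemma 1(i) occurs and $\Lambda_y(E_1)<2/\varepsilon$. Then a polynomial-time algorithm, given $\pi$ and access to the forecaster, outputs $y$ with probability at least $\varepsilon^2/16$.*

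PROOF: The context $Z$ of $E_1$ is faint. Draw it from the baseline, and draw $X$ independently from $P_y$. By Lemmas 1 and 3, with probability at least $\varepsilon/4$ the signs read from $X$ are $y$ and $R(X\mid Z)>(\varepsilon/4)P_y(X)$. The algorithm draws $Z$ from the baseline, draws $X$ from $R(\cdot\mid Z)$, and outputs the signs read from $X$. *Q.E.D.*

These lemmas already yield a factoring test. Let the parities of the integers $M\pi_i$ encode a number. Fail the forecaster if group 1 spells out its factorization $y$, in a canonical form, and $\Lambda_y(E_1)\ge2/\varepsilon$. Lemma 2 shows that this test is good, and Lemma 4 extracts the factors. For PSPACE the test cannot check $y$ by itself, so groups 2 and 3 must carry a proof.

## 5. PROOFS UNDER TIME LOCKS

Put $J=\lceil32/\varepsilon^2\rceil$, $b=2^J+1$, and $s=\lfloor d^\gamma\rfloor$, where $\gamma>0$ is a small absolute constant. Assume for now that $s\ge\log(n+1)$.

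The parities of the first $bs$ integers $M\pi_i$ encode a list $x$ of $b$ prenex quantified Boolean formulas, each padded to length $s$. Malformed strings count as false. Group 1 has $b$ states, and its signs $y$ are the claimed truth values.

We use the theorem of Shamir (1992), which builds on Lund, Fortnow, Karloff, and Nisan (1992), in the following form. The statement "$y$ lists the truth values of $x$" has a protocol with $m$ messages of $m$ bits each, where $bs\le m\le(bs)^{O(1)}$. Odd messages come from a prover, and even messages are uniformly random *challenges*. A deterministic polynomial-time verifier then accepts or rejects. If the statement is true, some prover is always accepted. If it is false, every prover is accepted with probability at most $1/2$.

Set
$$k=m^{12},\qquad w=m^8,\qquad \lambda=5m^2w,\qquad D=k^2.$$
Run $5mw$ copies in parallel, accepting if all accept. Messages now have $\lambda$ bits. Optimal acceptance probabilities multiply across copies, by backward induction, so the error is at most $2^{-5mw}$.

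Call a challenge *lucky* if it raises the optimal acceptance probability by a factor greater than $2^{5w}$. Given the statement and the earlier messages, at most $2^{\lambda-5w}$ challenges are lucky, by Markov's inequality. Prover messages cannot raise the optimal probability. Hence every accepted transcript for a false statement contains a lucky challenge.

### 5.1. *The Locks*

Group 3 consists of $m$ blocks of $k$ states. The signs of block $j$ form the *key* $c_j\in\{0,1\}^k$.

Group 2 has $L=2kDm$ states. Its signs are the coefficients of polynomials $g=(g_1,\dots,g_m)$ of degree less than $D$ over the field with $2^{2k}$ elements. We view each $g_j$ as a hash function from $k$ bits to $2k$ bits. For uniform coefficients its values are uniform and $D$-wise independent. The three groups need at most $3m^{37}$ states, which is at most $d$ if $\gamma$ is small enough.

Let $\tau=\lfloor1/(1000m\delta_3^2)\rfloor$, so that $t_2\le\tau$ and $(2m+1)\tau\le t_3$. The *early data* of block $j$ are its entries due by $2j\tau$. Let $W_j$ be the window of block $j$ with interval $(2j\tau+t_0,\,(2j+1)\tau]$.

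For a uniformly random key, let $p_j$ be its posterior given the early data. Let $p'_j$ be its posterior given the early data and $W_j$. These are explicit product distributions, defined for any data. Let $H_j,H'_j$ be nonnegative integers within 1 of the corresponding average conditional entropies. They depend only on $\pi$, and binomial sums give them in polynomial time. Put $\Delta_j=H_j-H'_j$ and $\sigma_j=H'_j+w$, and define the lists
$$A_j=\{c:p_j(c)\ge2^{-H_j-w}\},\qquad B_j=\{c:p'_j(c)\ge2^{-H'_j-w}\}.$$
Whatever the data, $|A_j|\le2^{H_j+w}$ and $|B_j|\le2^{\sigma_j}$.

A key $c$ *fits* $g_j$ if $g_j(c)$ begins with $\sigma_j$ zeros. It then *unlocks* the message formed by the next $\lambda$ bits. Call $g$ *spread* if the following hold for every $j$ and all possible data:

- Fewer than $D$ members of $A_j$ share the first $H_j+w$ bits of their hash.
- Fewer than $D$ members of $B_j$ share the first $\sigma_j$ bits of their hash.

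LEMMA 5: *For every baseline and every $j$:*

(i) $\Delta_j\ge\lambda+4w$.

(ii) *For a uniform key, except with probability $O(m^{-4})$, the quantities $-\log p_j(c_j)$ and $-\log p'_j(c_j)$ are within $w$ of $H_j$ and $H'_j$, respectively.*

(iii) *All but a fraction $2^{-k}$ of the tuples $g$ are spread.*

(iv) *Fix a message $z$. Let $c_j$ be uniform, and let $g_j$ be uniform subject to $c_j$ unlocking $z$. Then the joint law of $g_j$ and the early data is within $O(m^{-4})$ of the law in which $g_j$ is uniform and independent of those data.*

PROOF: (i) Consider one tape, with a uniform sign $\xi\in\{-1,1\}$ and amplitude $\rho=\kappa_i\delta_3$. At most $3m\tau\mu_i\le1/(50\rho^2)$ of its entries are involved. By Pinsker's inequality, their laws under the two signs are within $1/2$. So the best guess of $\xi$ from any of these entries errs with probability at least $1/4$, and the expected posterior variance of $\xi$ stays at least $1/2$.

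Each new entry lowers the conditional entropy by at least $2\rho^2$ times this expected variance, hence by at least $\rho^2$. The window has at least $\mu_i\tau/2$ entries on this tape. Summing over tapes gives $\Delta_j\ge k/(4000m)-2\ge\lambda+4w$.

(ii) Each quantity is a sum of $k$ independent terms. Each term has second moment at most $2\max_{0<p\le1}p\log^2p<3$. Apply Chebyshev's inequality, noting that $w=m^2\sqrt k$.

(iii) Fix a set of at most $2^\ell$ keys, where $\ell\le2k$. The probability that $D$ of them share an $\ell$-bit prefix is at most
$$2^\ell\binom{2^\ell}{D}2^{-\ell D}\le2^{2k}/D!.$$
Each list depends only on the number of ones on each of $k$ tapes, so it has at most $(n+1)^k\le2^{mk}$ possible values. The union bound is $2m\,2^{mk+2k}/D!\le2^{-k}$.

(iv) We use the leftover hash lemma (Impagliazzo, Levin, and Luby (1989)). Suppose that the posterior probability of a secret given some data is at most $2^{-\ell-2w}$, except with probability $\eta$. Then an $\ell$-bit universal hash of the secret is within $\eta+2^{-w}$ of uniform, jointly with the hash function and the data.

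By (i) and (ii), this applies with $\ell=\sigma_j+\lambda$ and $\eta=O(m^{-4})$. The nonconstant coefficients of $g_j$ are uniform and independent of the key and data, and they define a universal hash. The first $\ell$ bits of the constant coefficient equal that hash of $c_j$ plus the fixed string $0^{\sigma_j}z$. Its remaining bits are independent and uniform. *Q.E.D.*

### 5.2. *The Test*

The test passes every illegible history. On a legible history it reads $x,y,g,c_1,\dots,c_m$ as in Section 4.1. It declares FAIL exactly when all four of the following hold.

(T1) Each $c_j$ lies in $A_j\cap B_j$ and fits $g_j$. The unlocked messages $z_1,\dots,z_m$ form an accepted transcript for $(x,y)$.

(T2) $\Lambda_g(E_2)\ge2^L/m$.

(T3) $\Lambda_{c_j}(W_j)\ge2^{\Delta_j-4w}$ for every even $j$.

(T4) $\Lambda_y(E_1)\ge2/\varepsilon$.

Conditions (T2) and (T3) say that the hash functions and the challenges surprised the forecaster. Condition (T4) says that the answer surprised him too. We call this the *time-lock test*. Given the model and $h$, it is deterministic and runs in time polynomial in $n$. If $d$ is below our constant, or $s<\log(n+1)$, we let it pass everyone.

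THEOREM 3: *There is an absolute constant $\gamma>0$ such that the following holds for each fixed $\varepsilon$, every $h$-recurrent model with $d$ states, and every $n\ge h^{64}$.*

(i) *The time-lock test is good.*

(ii) *Let $\theta^\circ\in\Theta$. Suppose that a forecaster $F$ passes the test with probability at least $\varepsilon$ under $P_\theta$ for every $\theta\in\Theta$ within $h^{11}/\sqrt n$ of $\theta^\circ$. Then a fixed probabilistic algorithm decides every quantified Boolean formula of length at most $d^\gamma$, with error at most $1/3$, in time polynomial in $n$. It is given the model, $h$, $n$, the point $\theta^\circ$ to within $1/n$, and black-box access to $F$.*

PROOF: In the cases where the test passes everyone, exhaustive search proves (ii). We exclude those cases.

*Step 1: The truth passes.* Let the forecasts be true for an arbitrary distribution. If the test declares FAIL, then $y$ is correct, or $g$ is not spread, or $g$ is spread and some challenge $z_j$ is lucky. We bound each case by Lemma 2. Whenever the history so far already rules out legibility, we take $\mathcal C$ to be empty.

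At period $t_0$ the baseline is known, and by ($*$) neither $E_1$ nor $E_2$ has been touched. The baseline determines $x$, and hence the one correct $y$. By (T4), the first case has probability at most $\varepsilon/2$. The baseline also determines the set of at most $2^{L-k}$ tuples that are not spread. By (T2), the second case has probability at most $m2^{-k}$.

For the third case, fix an even $j$ and stop at period $2j\tau+t_0/2$. By ($*$), the history determines $x,y,g,B_1,\dots,B_{j-1}$, and $A_j$, while $W_j$ is untouched. Suppose that $g$ is spread. We count the values of $c_j$ that could still satisfy (T1) and unlock a lucky challenge.

For each $i<j$, fewer than $D$ members of $B_i$ fit $g_i$. So there are at most $D^m$ possibilities for $(z_1,\dots,z_{j-1})$. Each admits at most $2^{\lambda-5w}$ lucky challenges. Each challenge fixes $\sigma_j+\lambda$ hash bits, which extend in $2^{\Delta_j-\lambda}$ ways to $H_j+w$ bits. It is therefore unlocked by at most $D2^{\Delta_j-\lambda}$ members of $A_j$.

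Thus $c_j$ lies in an already determined set of size at most $D^{m+1}2^{\Delta_j-5w}$. By (T3), this case has probability at most $D^{m+1}2^{-w}$. Altogether the truth fails with probability at most
$$\varepsilon/2+m2^{-k}+mD^{m+1}2^{-w}\le\varepsilon.$$

*Step 2: A prior near $\theta^\circ$.* Fix any list $x$. Choose a baseline $\pi$ whose parities encode $x$ and which is within $5\delta_0/2$ of $\theta^\circ$. By (1), every coded parameter with this baseline lies in the given ball.

Let $y$ be the correct answer. Let $z$ be a transcript of the always accepted prover against uniform challenges. Choose the keys uniformly, independently of each other and of $z$. Choose the $g_j$ independently, each uniform subject to $c_j$ unlocking $z_j$. This defines a random coded parameter $\theta$, under which $F$ passes with probability at least $\varepsilon$.

We claim that for every forecaster, with probability $1-O(1/m)$, the event in Lemma 1(i) occurs and (T1)–(T3) hold. We may fix the forecaster's coins. Lemmas 1(i) and 5(ii) take care of the reading and of (T1).

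For (T2), note that the context $Z$ of $E_2$ is faint apart from group 1, whose signs are fixed. By Lemma 5(iv), applied conditionally on $z$, the law of $g$ is within $O(m^{-3})$ of uniform. So at a cost of $O(m^{-3})$ we may assume that $g$ is uniform and independent of $Z$. Apply Lemma 3 and (2) with $\alpha=2^{-L}$ and $K=2^L/m$, letting $\mathcal L$ contain only the signs read from $E_2$. Given a correct reading, (T2) then fails with probability $O(1/m)$.

*Step 3: The challenges are surprising.* Fix an even $j$. Let $X$ be the entries of $W_j$, and let $Z^+$ consist of $g$ and the context of $W_j$. We change the joint law of $(c_j,Z^+,X)$ in two ways.

First, for $i>j$ the context contains only early data of block $i$. Given $z$, the blocks with their hash functions are independent. By Lemma 5(iv), we may replace all these $g_i$ by independent uniform polynomials, generating the tapes of group 2 accordingly. Second, the entries of block $j$ that belong to the context but are not early form a faint set. We redraw them from the baseline. The two changes cost $O(m^{-3})$.

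In the changed experiment, later messages play no role. The challenge $z_j$ is uniform and independent of the earlier messages. Hence $c_j$, $g_j$, and the tapes of block $j$ are jointly independent of the other blocks and their hash functions. It follows that the posterior of $c_j$ given $Z^+$ is its posterior given $g_j$ and its own early data.

Given $c_j$, the polynomial $g_j$ is uniform among those that $c_j$ fits. Let
$$V=\sum_{c\text{ fits }g_j}p_j(c).$$
Then $\Pr(c_j\mid Z^+)=p_j(c_j)/V$. Given the early data, $g_j$ has density $2^{\sigma_j}V$ with respect to the uniform distribution. So $V<2^{-\sigma_j-w}$ with probability at most $2^{-w}$. Together with Lemma 5(ii), this shows that, except with probability $O(m^{-4})$,
$$\Pr(c_j\mid Z^+)\le2^{-H_j+w}\,2^{\sigma_j+w}=2^{-\Delta_j+3w}.$$

Let $\mathcal L$ consist of the members of $B_j$ that fit $g_j$ if there are at most $D$ of them, and let it be empty otherwise. By Lemma 5(ii)–(iv), it contains $c_j$ except with probability $O(m^{-3})$. With $\alpha=2^{-\Delta_j+3w}$ and $K=2^{\Delta_j-4w}$, the bound in (2) is $2D2^{-w}$.

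By Lemma 3, in the original experiment the reading is correct and (T3) fails at $j$ with probability $O(m^{-3})$. Summing over $j$ proves the claim.

*Step 4: Deciding formulas.* Since $F$ passes with probability at least $\varepsilon$, the claim shows that with probability at least $\varepsilon/2$ the reading is correct and (T4) is false. Lemma 4 therefore produces $y$ with probability at least $\varepsilon^2/16$. Its algorithm needs only $\pi$, and never samples the prior of Step 2.

Repeat it $n$ times and keep the outputs of frequency at least $\varepsilon^2/32$. This gives at most $J$ vectors, which include $y$ except with exponentially small probability. Because $b>2^J$, some two positions agree in every one of these vectors. Thus among any $b$ formulas we can find two with the same truth value.

We finish with a known pruning argument for self-reducible problems (compare Goldsmith, Joseph, and Young (1993)). Expand the given formula level by level, substituting both values for the next quantified variable. We use an encoding in which this does not increase length. While a level holds $b$ or more formulas, find two with the same value and replace one by a pointer to the other. No level ever holds more than $2b$ formulas. Evaluate the last level directly and work back to the root. *Q.E.D.*

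COROLLARY: *Take any of the three families in Section 2. Fix $\eta>0$ and an integer $C\ge\max(64,11/\eta)$, and let $n=h^C$. Suppose that PSPACE does not have polynomial-size circuits. Then, for every randomized forecaster with polynomial-size circuits, infinitely many models in the family have the following property. Every point of $\Theta$ lies within $n^{-1/2+\eta}$ of a parameter under which he fails the time-lock test with probability greater than $1-\varepsilon$.*

PROOF: Otherwise every large model in the family has a point $\theta^\circ$ to which Theorem 3(ii) applies. Supply it as advice, amplify the algorithm, and fix its coins. This gives polynomial-size circuits for quantified Boolean formulas of every length. *Q.E.D.*

## 6. SAMPLES FROM A NETWORK

We now let the tester rely on the restriction too. A *network* is a finite nonempty graph of maximum degree at most 5. In a *survey* of radius $r$, a vertex is drawn uniformly and independently in each period. The outcome is the isomorphism type of its rooted neighborhood of radius $r$, an element of a finite set $\Omega_r$.

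Nature may first draw the network from any distribution, with no bound on its size. The resulting set of outcome distributions is convex, so Theorem 1 applies to tests that are good on it.

We need a result of Bowen, Chapman, Lubotzky, and Vidick (2024, Main Theorem II and Theorem 7.4). It rests on Bowen, Chapman, and Vidick (2024), which strengthens Ji, Natarajan, Vidick, Wright, and Yuen (2020). An *action* of a finite set $S$ assigns to each member of $S$ a permutation of one finite nonempty set. A *local rule* accepts or rejects a point according to which words, from a given finite list in $S$ and its inverses, fix that point. Merging the challenges of their subgroup test into one rule gives the following statement.

> From a Turing machine one can compute $S$, a local rule, and a rational $\beta>0$. If the machine halts, there are actions in which the fraction of accepted points is arbitrarily close to 1. If it does not halt, this fraction is at most $1-\beta$ in every action.

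Fix a positive integer $m$ and let $K=\lceil16m/\varepsilon^2\rceil$. Call $y\in\{1,\dots,K\}$ *named* if one of the first $m$ Turing machines outputs $y$ on input $m$. At most $m$ numbers are named. For each $y$, apply the statement above to a machine that halts exactly when $y$ is named. We obtain a set $S_y$ and a rule. Let $\beta$ be the least of the $K$ gaps, and let $e=2\max_y|S_y|$.

We encode actions as networks by a routine gadget. The graph $G_y$ has vertices $v_1,\dots,v_{e+y+4}$, adjacent when their indices differ by 1 or 2, and two more vertices that form a triangle with $v_1$. Every edge lies in a triangle, and all degrees are at most 4. Every automorphism fixes $v_1$, the only cut vertex, and then fixes $v_2,v_3,\dots$ in turn.

In an arbitrary network, consider the subgraph of edges that lie in triangles. A *$y$-cell* is a component of this subgraph isomorphic to $G_y$. For $i\le e$, let $\iota_i$ exchange two $y$-cells when their $i$th vertices are joined by an edge that is, at both ends, the only edge lying in no triangle. Let it fix all other $y$-cells. Each $\iota_i$ is an involution, and the products $\iota_{2i-1}\iota_{2i}$ define an action of $S_y$ on the $y$-cells.

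Conversely, every permutation is a product of two involutions. So every action of $S_y$ arises from a network made entirely of $y$-cells. The edges joining the cells form a matching, so they create no triangles and leave all degrees at most 5.

A vertex *supports* $y$ if it lies in a $y$-cell that the rule for $y$ accepts. For a computable radius $r_m$, the outcome shows whether the sampled vertex lies in a $y$-cell and whether it supports $y$. The $y$-cells are disjoint and of equal size. Hence, if $y$ is not named, at most a fraction $1-\beta$ of the vertices of any network support it.

Round each probability in the first forecast up to a multiple of $1/|\Omega_{r_m}|$. Let $q(y)$ be the total over outcomes whose root lies in a $y$-cell, so that $\sum_yq(y)\le2$. The *survey test* declares FAIL if, for some $y$, all sampled vertices support $y$ and $q(y)\le\varepsilon/(2m)$.

Choose an increasing computable sequence of horizons $n_m$ with $K(1-\beta)^{n_m}\le\varepsilon/2$. Take $n_m$ larger than the time needed to classify all outcomes. The test then runs in polynomial time.

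THEOREM 4: (i) *For every $m$, the survey test is good on the set of distributions generated by networks. Hence some forecaster passes it with probability at least $1-\varepsilon$ on every network.*

(ii) *Let $F$ be any probabilistic algorithm that, given $m$ and the history, outputs a rational forecast with probability 1. For every sufficiently large $m$ there is a network on which $F$ passes with probability at most $\varepsilon$.*

PROOF: (i) The probability that all sampled vertices support one unnamed $y$ is at most $\varepsilon/2$. For a named $y$, a truthful forecaster is failed only if the first outcome falls in a set of probability at most $\varepsilon/(2m)$. At most $m$ numbers are named, so the total is at most $\varepsilon$. Now apply Theorem 1.

(ii) Any forecast has $q(y)>\varepsilon/(2m)$ for at most $4m/\varepsilon$ values of $y$. So for some $y$ this happens with probability at most $\varepsilon/4$ over the coins of $F$.

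Consider the machine that, on input $m$, explores the coin sequences of $F$ for the first forecast. It stops on finding a $y$ for which $q(y)\le\varepsilon/(2m)$ on sequences of total probability at least $1-\varepsilon/2$, and outputs that $y$. It always halts. Once $m$ exceeds its index, its output is named.

There is then a network in which all $n_m$ sampled vertices support $y$ with probability at least $1-\varepsilon/2$. On this network $F$ passes with probability at most $\varepsilon$. *Q.E.D.*

## 7. CONCLUSION

Manipulating a good test can be PSPACE-hard in the most familiar statistical models, even for a forecaster who nearly knows the parameter. When the tester may assume that the data are a random sample from a finite network, manipulation can be uncomputable although every horizon is finite.

The natures in Theorem 3 are ordinary, but the test is not one a statistician would propose, and we have not tried to reduce the exponents. It would be interesting to know whether any test in common use is as hard to manipulate. Our prior over parameters also requires a powerful prover, so we do not address the separate question of Fortnow and Vohra about efficiently sampleable distributions. Finally, the proof uses a likelihood that factors across coordinates. We do not know whether the theorem extends to all smooth parametric models.

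## REFERENCES

AL-NAJJAR, N., A. SANDRONI, R. SMORODINSKY, AND J. WEINSTEIN (2010): "Testing Theories With Learnable and Predictive Representations," *Journal of Economic Theory*, 145, 2203–2217.

BLANC, G., C. KOCH, C. STRASSLE, AND L.-Y. TAN (2025): "Computational-Statistical Tradeoffs From NP-Hardness," arXiv:2507.13222.

BOWEN, L., M. CHAPMAN, A. LUBOTZKY, AND T. VIDICK (2024): "The Aldous–Lyons Conjecture I: Subgroup Tests," arXiv:2408.00110.

BOWEN, L., M. CHAPMAN, AND T. VIDICK (2024): "The Aldous–Lyons Conjecture II: Undecidability," arXiv:2501.00173.

CHUNG, K.-M., E. LUI, AND R. PASS (2013): "Can Theories Be Tested? A Cryptographic Treatment of Forecast Testing," *Proceedings of ITCS*.

DEKEL, E., AND Y. FEINBERG (2006): "Non-Bayesian Testing of a Stochastic Prediction," *Review of Economic Studies*, 73, 893–906.

DWORK, C., M. KIM, O. REINGOLD, G. ROTHBLUM, AND G. YONA (2021): "Outcome Indistinguishability," *Proceedings of STOC*.

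FORTNOW, L., AND R. V. VOHRA (2009): "The Complexity of Forecast Testing," *Econometrica*, 77, 93–105.

FOSTER, D. P., AND R. V. VOHRA (1998): "Asymptotic Calibration," *Biometrika*, 85, 379–390.

FREUND, Y., AND R. SCHAPIRE (1999): "Adaptive Game Playing Using Multiplicative Weights," *Games and Economic Behavior*, 29, 79–103.

GOLDSMITH, J., D. JOSEPH, AND P. YOUNG (1993): "Using Self-Reducibilities to Characterize Polynomial Time," *Information and Computation*, 104, 288–308.

HAN, Y., T. JIANG, AND Y. WU (2024): "Prediction From Compression for Models With Infinite Memory, With Applications to Hidden Markov and Renewal Processes," arXiv:2404.15454.

HU, T. W., AND E. SHMAYA (2013): "Expressible Inspections," *Theoretical Economics*, 8, 263–280.

IMPAGLIAZZO, R., L. LEVIN, AND M. LUBY (1989): "Pseudo-Random Generation From One-Way Functions," *Proceedings of STOC*.

JI, Z., A. NATARAJAN, T. VIDICK, J. WRIGHT, AND H. YUEN (2020): "MIP\* = RE," arXiv:2001.04383.

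LUND, C., L. FORTNOW, H. KARLOFF, AND N. NISAN (1992): "Algebraic Methods for Interactive Proof Systems," *Journal of the ACM*, 39, 859–868.

OLSZEWSKI, W., AND A. SANDRONI (2009): "A Nonmanipulable Test," *Annals of Statistics*, 37, 1013–1039.

POMATTO, L. (2021): "Testable Forecasts," *Theoretical Economics*, 16, 129–160.

SANDRONI, A. (2003): "The Reproducible Properties of Correct Forecasts," *International Journal of Game Theory*, 32, 151–159.

SANDRONI, A., AND E. SHMAYA (2013): "A Prequential Test for Exchangeable Theories," arXiv:1305.4421.

SHAMIR, A. (1992): "IP = PSPACE," *Journal of the ACM*, 39, 869–877.

SHARAN, V., S. KAKADE, P. LIANG, AND G. VALIANT (2018): "Prediction With a Short Memory," *Proceedings of STOC*.

SLEPIAN, D., AND J. WOLF (1973): "Noiseless Coding of Correlated Information Sources," *IEEE Transactions on Information Theory*, 19, 471–480.

WYNER, A. (1975): "The Wire-Tap Channel," *Bell System Technical Journal*, 54, 1355–1387.
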